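# POISSON SUPERPOSITIONS OF PAIRWISE INTERACTION PROCESSES WITHOUT LOCAL STABILITY

Claude

*Autonomous unpublished manuscript*

A locally stable point process can be turned into a Poisson process by adding points. We prove that this remains possible for pairwise interaction processes with unbounded Papangelou intensity, provided the potential is lower regular and either superstable, or stable with the dimension at most three. The result holds at every activity, in all bounded windows with a common Poisson intensity, and for every tempered Gibbs process on the whole space. In particular, the Lennard-Jones process is stochastically dominated by a Poisson process at every temperature. For lower regular potentials in dimension at most three, stability is thereby necessary and sufficient for domination uniformly in the window. We also find the smallest Poisson intensity that serves all bounded windows as the activity $z$ tends to zero. For superstable potentials with an integrably decaying tail, and for stable potentials of finite range, it is asymptotic to $z\mathrm e^{B_*}$, where $B_*$ is the stability constant. The proofs use preliminary random superpositions which make the process locally stable.

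*AMS subject classifications:* Primary 60G55, 60E15; secondary 62M30, 82B21.

*Keywords and phrases:* complementary point process, Lennard-Jones process, local stability, random superposition, stochastic domination, superstability.

## 1. Introduction.

A point process $X$ is dominated by a Poisson process if there is a complementary point process $Y$, generally dependent on $X$, such that $X\cup Y$ is Poisson. Domination bounds the mean of every increasing functional of $X$ by its Poisson value. Møller and Berthelsen (2012) showed how to generate $Y$ given $X$, and based a method of model checking on it. Their construction requires local stability, that is, a uniform upper bound on the Papangelou intensity.

The same assumption is behind the Poisson domination obtained from Preston (1977) and Georgii and Küneth (1997), the perfect simulation algorithm of Kendall and Møller (2000), and the dependent thinning of Hofer-Temmel and Houdebert (2019). The embedding of Last and Otto (2023) avoids it, but uses a Poisson process whose spatial projection has infinite intensity. Local stability generally fails when a potential has an attractive part and no hard core. The standard example is the Lennard-Jones potential; see Stucki (2013) and Schuhmacher and Stucki (2014).

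The classical substitute is the estimate of Ruelle (1970), which for superstable potentials bounds the $n$th correlation function by $\xi^n$. Such a bound does not imply domination. For instance, the process with one independent uniform point in each unit cell has correlation functions at most one, but it is not dominated, since its cells are never empty. Fang and Wang (2026), using a method of Li (2026), proved for random subsets of a finite set that a bound of this type gives domination of an *independent thinning*. A superposition, however, has to retain all the points.

In this paper we prove the following for pair potentials on $\mathbb R^d$. The terms are defined in Section 2.

* Suppose the potential is lower regular, and either superstable, or stable with $d\le3$. Then every tempered Gibbs process with bounded activity is dominated by a Poisson process, whose intensity does not depend on the size of the window or on the phase (Theorem 2).
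* For lower regular potentials and $d\le 3$, domination uniformly over bounded windows is equivalent to stability (Corollary 1).
* Suppose the potential is superstable with an integrably decaying tail, or stable with finite range. Then the smallest dominating intensity valid for all bounded windows is $(1+o(1))z\mathrm e^{B_*}$ as $z\to0$ (Theorem 3). Even for locally stable models this can be far below the local stability bound.

The idea is to superpose twice. Section 3 first *pads* $X$ with extra points, by a rule which uses only the cell counts. The Papangelou intensity of the padded process is bounded, even though that of $X$ need not be. Section 4 then applies the construction of Møller and Berthelsen (2012). Section 5 uses a different padding to obtain the sharp constant, and Section 6 returns to model checking.

Several ingredients are borrowed. Randomizing a field before comparing it sequentially with a product measure is a device of Liggett, Schonmann and Stacey (1997). Controlling densities through a sequence of growing boxes goes back to Ruelle (1970); for related estimates on lattice spins see Ruelle (1976) and Panagiotis and Veitch (2026). Our method of emptying a box adapts the IMS localization formula (Cycon *et al.*, 1987), and the induction in Section 5 is in the spirit of Dobrushin (1996).

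## 2. Preliminaries.

### 2.1. *Assumptions.*

A configuration is a locally finite set $x\subset\mathbb R^d$, and $n(x)$ is its cardinality. Divide space into the cells $C_i=i+[0,1)^d$, $i\in\mathbb Z^d$, and put

$$x_i=x\cap C_i,\qquad x_\Lambda=\bigcup_{i\in\Lambda}x_i,\qquad n_i=n_i(x)=n(x_i),\qquad q(x)=\sum_i n_i^2 .$$

Let $|i|$ be the maximum norm and $\Lambda_r=\{i:|i|\le r\}$. The radii $r$ and $R$ always range over $\{1,2,4,\dots\}$. For a function $f$ of the cell count, write

$$\langle f(n)\rangle_r=r^{-d}\sum_{i\in\Lambda_r}f(n_i).$$

We call $x$ *tempered* if $\sup_r\langle n\rangle_r<\infty$. By the ergodic theorem, a stationary point process of finite intensity is almost surely tempered.

A pair potential is a symmetric measurable function $\varphi:\mathbb R^d\times\mathbb R^d\to(-\infty,\infty]$. It includes the inverse temperature and need not be translation invariant. For finite $x$, set $U(x)=\sum_{\{u,v\}\subseteq x}\varphi(u,v)$. Consider the inequality

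$$U(x)\ge a\,q(x)-B\,n(x),\tag{1}$$

required for Lebesgue almost all $x$ of each finite cardinality. The potential is *stable* if (1) holds with $a=0$ and some $B\ge0$. The least such $B$ is the *stability constant* $B_*$. The potential is *superstable* if (1) holds with some $a>0$ and $B\geq 0$.

Configurations having a finite subset which violates the stability or superstability inequality are null for every locally absolutely continuous process. We discard them, and set densities equal to zero on them.

The potential is *lower regular* if there is a non-increasing $\psi:[0,\infty)\to[0,\infty)$ with

$$\sum_{k\in\mathbb Z^d}\psi(|k|)<\infty,\qquad \varphi(u,v)\ge-\psi(|i-j|)\quad\text{for }u\in C_i,\ v\in C_j.\tag{2}$$

The summability is equivalent to $\sum_R R^d\psi(R)<\infty$. In Sections 3 and 4 we assume one of the following.

* **(H1)** $\varphi$ is lower regular and superstable.
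* **(H2)** $\varphi$ is lower regular and stable, and $d\le3$. In this case we take $a=0$.

For a bounded Borel set $S$ and a bounded measurable $\beta\ge0$, let $\mu_\beta$ be the measure on finite subsets of $S$ whose $n$-point part is $\frac1{n!}\prod_{k\le n}\beta(u_k)\,\mathrm du_k$. Normalizing it gives the Poisson distribution, denoted Poisson$(S,\beta)$. We shall use the standard identity

$$\int\sum_{x\subseteq\zeta}f(x,\zeta\setminus x)\,\mu_\beta(\mathrm d\zeta)=\iint f(x,y)\,\mu_\beta(\mathrm dx)\,\mu_\beta(\mathrm dy),\qquad f\ge0.\tag{3}$$

For a constant $z>0$, let $X_{S,z}$ be the point process on $S$ with density proportional to $\mathrm e^{-U}$ with respect to $\mu_z$, provided this function is integrable.

More generally, let $\varphi$ be stable and lower regular, and let $\alpha:\mathbb R^d\to[0,z]$ be measurable. For finite $\Lambda\subset\mathbb Z^d$ and tempered $x$, let $H_\Lambda(x)$ be the sum of $\varphi$ over the pairs in $x$ with at least one point in $x_\Lambda$. The negative terms are summable by (2).

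A *tempered Gibbs process with activity $\alpha$* is an almost surely tempered point process $X$ with the following property. For every finite $\Lambda$, the conditional density of $X_\Lambda$ given $X_{\Lambda^c}$, with respect to $\mu_\alpha$ on $\bigcup_{i\in\Lambda}C_i$, is proportional to $\exp\{-H_\Lambda(\cdot\cup X_{\Lambda^c})\}$. The choice $\alpha=z1_S$ gives $X_{S,z}$. For existence on the whole space see Ruelle (1970) and Dereudre and Vasseur (2020). Uniqueness is not assumed.

### 2.2. *Complementary point processes.*

We use Algorithm 1 and Theorem 1 of Møller and Berthelsen (2012) in the following form.

**(MB)** *Let $Z$ have density $g$ with respect to $\mu_\beta$ on $S$, and suppose that $g(\zeta\cup\{u\})\le k\,g(\zeta)$ for all $\zeta$ and $u$. Then there is a probability kernel $\zeta\mapsto Y(\zeta)$ such that $Z\cup Y(Z)$ follows Poisson$(S,k\beta)$, and $\mathrm P(Y(\zeta)=\emptyset)>0$ for every $\zeta$.*

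The kernel is given explicitly by a birth-death process, and so depends measurably on any parameter of $g$.

Define $\beta_c(z)$ as the infimum of the constants $\beta$ such that, for every bounded Borel set $S$, the process $X_{S,z}$ exists and is dominated by Poisson$(S,\beta)$. The infimum of the empty set is $\infty$.

**Proposition 1.** *For any pair potential and any $d$, if $\beta_c(z)<\infty$, then $\varphi$ is stable and $\beta_c(z)\ge z\mathrm e^{B_*}$.*

*Proof.* Let $\beta>\beta_c(z)$, and couple $X_{S,z}\subseteq D$ with $D$ following Poisson$(S,\beta)$. Then $\mathrm P(X_{S,z}=\emptyset)\ge\mathrm e^{-\beta|S|}$, where $|S|$ is the volume of $S$. If $A$ is a measurable set of $n$-point configurations, $\mathrm P(X_{S,z}\in A)$ is at most the mean number of subsets of $D$ belonging to $A$, which is $\mu_\beta(A)$. Hence

$$z^n\mathrm e^{-U(x)}\le\beta^n\mathrm e^{\beta|S|}$$

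for almost all $n$-point $x\subset S$. Apply this to the countably many unions $S$ of at most $n$ dyadic cubes. Each $x$ lies in such unions of arbitrarily small volume, so $U(x)\ge-n\ln(\beta/z)$ almost everywhere. ∎

## 3. The padded process.

Throughout this section, (H1) or (H2) holds and $X$ is a tempered Gibbs process with activity $\alpha\le z$. Constants depend only on $d,\psi,a,B,z$, unless otherwise stated.

### 3.1. *Padding procedure.*

Put $\alpha_i=\int_{C_i}\alpha(u)\,\mathrm du\le z$, and let $\kappa\ge2$ be a parameter.

**Algorithm 1.** Given $X$, do the following independently for each $i$ with $\alpha_i>0$.

(a) Generate $M_i$ from the Poisson distribution with mean $\kappa\alpha_i$, conditioned on $M_i\ge n(X_i)$.

(b) Add $M_i-n(X_i)$ independent points with density $\alpha/\alpha_i$ on $C_i$.

The resulting process $Z\supseteq X$ is the *padded process*. If $X_i=\emptyset$, then $Z_i$ is drawn from $\nu_i=\text{Poisson}(C_i,\kappa\alpha)$.

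Let $p_i$ be the Poisson probability function with mean $\kappa\alpha_i$, and let $Q_i(n)=\sum_{m\ge n}p_i(m)$. For $x\subseteq Z_i$ with $n(x)=n$ and $n(Z_i)=m$, define

$$w_i(x)=\frac{\alpha_i^n\,(m-n)!}{m!\,Q_i(n)}.$$

Thus $w_i(\emptyset)=1$. If $\alpha_i=0$, then $Z_i$ is empty and this is the only weight.

**Proposition 2.** *For finite $\Lambda$, the conditional probability of $X_\Lambda=x$ given $(Z,X_{\Lambda^c})$ is proportional to*

$$\exp\{-H_\Lambda(x\cup X_{\Lambda^c})\}\prod_{i\in\Lambda}w_i(x_i),\qquad x\subseteq Z_\Lambda.\tag{4}$$

*Moreover, for $y\subseteq Z_i$ and $0<s\le\kappa/2$,*

$$\sum_{x:\,y\subseteq x\subseteq Z_i}w_i(x)\,s^{n(x\setminus y)}\le2^{n(y)+1}\mathrm e^{2zs}\,w_i(y).\tag{5}$$

*Proof.* Take $x$ according to the finite measure $\mu_\alpha$ on $C_i$, and let $\zeta$ be its padding. The counts $(n,m)$, $n\le m$, receive the mass $\alpha_i^np_i(m)/(n!\,Q_i(n))$. Given the counts, $\zeta$ consists of $m$ independent points and $x$ is a uniformly chosen subset of size $n$. So the joint measure is $\nu_i(\mathrm d\zeta)$ times the weights $w_i(x)$, $x\subseteq\zeta$. Given $X_{\Lambda^c}$, the process $Z_{\Lambda^c}$ is independent of $(X_\Lambda,Z_\Lambda)$. Bayes' formula now gives (4).

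For (5), let $j=n(y)$ and $\gamma=\kappa\alpha_i>0$. We have

$$\frac{Q_i(l)}{Q_i(l+1)}\le1+\frac{p_i(l)}{p_i(l+1)}=\frac{\gamma+l+1}{\gamma}.$$

There are $\binom{m-j}{k}$ sets $x$ with $n(x\setminus y)=k$. Hence the left side of (5), divided by $w_i(y)$, equals

$$\sum_{k=0}^{m-j}\frac{(\alpha_is)^k}{k!}\frac{Q_i(j)}{Q_i(j+k)}\le\sum_{k=0}^\infty\frac{(s/\kappa)^k}{k!}\prod_{l=1}^k(\gamma+j+l)=(1-s/\kappa)^{-(\gamma+j+1)}.$$

Finally, $(1-t)^{-1}\le\min\{2,\mathrm e^{2t}\}$ for $0\le t\le1/2$. ∎

**Remark 1.** The factor $2^{n(y)+1}\mathrm e^{2zs}$ in (5) does not involve $n(Z_i)$, and this is the purpose of the padding. Adding an independent Poisson process instead would give the weights $\kappa^{-n(x)}$, whose sum grows exponentially in $n(Z_i)$. With Algorithm 1, even a very crowded cell of $Z$ is weak evidence for a crowded cell of $X$.

### 3.2. *Emptying a box.*

An *$r$-cutoff* is a function $\theta:\mathbb Z^d\to[0,\pi/2]$ which equals $\pi/2$ on $\Lambda_r$, vanishes outside $\Lambda_{2r}$, and satisfies $|\theta_i-\theta_j|\le\pi|i-j|/r$. For tempered $x$, define

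$$\Delta_r(x)=\frac1{4r^d}\min_\theta\sum_{i,j}\psi(|i-j|)\,n_in_j(\theta_i-\theta_j)^2,\tag{6}$$

where the minimum is over the compact set of $r$-cutoffs. The next two propositions are deterministic, and are proved in Appendix A.

**Proposition 3.** *Let $\Lambda=\Lambda_{2r}$, and let $x$ be tempered with $H_\Lambda(x)<\infty$. There is $y\subseteq x$ with $y_{\Lambda_r}=\emptyset$ and $y_{\Lambda^c}=x_{\Lambda^c}$ such that*

$$H_\Lambda(y)\le H_\Lambda(x)+B\,n(x_\Lambda)-a\,q(x_{\Lambda_r})+r^d\Delta_r(x).$$

**Proposition 4.** *There are constants $c_0$ and $\varepsilon_r$, depending only on $d$ and $\psi$, with $\varepsilon_r\to0$ as $r\to\infty$, such that the following holds for tempered $x$. With $\rho_r=\sup_{R\ge2r}\langle n\rangle_R$,*

$$\Delta_r\le\varepsilon_r\big(\langle n^2\rangle_{4r}+\rho_r^2\big).\tag{7}$$

*If $d\le3$, then also, for every $T\ge0$,*

$$\Delta_r\le c_0\langle(n-T)_+\rangle_{4r}^2+\varepsilon_r(T^2+\rho_r^2).\tag{8}$$

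We now combine Propositions 2 and 3. Set

$$b=2^{d+2}(B+1),\qquad J=2z\mathrm e^b+\ln4,\qquad L=3^dJ+5^d(2z+1)+1.$$

For an integer $K\ge1$, set

$$T_K=2z\mathrm e^{b+K},\qquad h(n)=bn+K(n-T_K)_+,\qquad A_r=\langle an^2+h(n)\rangle_r.$$

The function $h$ and the averages $A_r$ depend on $K$, but $L$ does not.

**Proposition 5.** *Let $\kappa=2\mathrm e^{b+K}$. Almost surely, the conditional probability given $Z$ that $X$ violates*

$$A_r\le\tfrac b4\langle n\rangle_{2r}+\Delta_r+L\tag{9}$$

*is at most $\exp(-r^d)$.*

*Proof.* Since $\mathrm e^{h(n)}\le\mathrm e^{bn}+\mathrm e^{-KT_K}\mathrm e^{(b+K)n}$, two applications of (5) with $y=\emptyset$ give

$$\sum_{x\subseteq Z_i}w_i(x)\mathrm e^{h(n(x))}\le2\exp(2z\mathrm e^b)+2\le\mathrm e^J.\tag{10}$$

Taking $s=1$ in (5) gives

$$\sum_{x:\,y\subseteq x\subseteq Z_i}w_i(x)\mathrm e^{-n(x)}\le\mathrm e^{2z+1}w_i(y).\tag{11}$$

Let $\Lambda=\Lambda_{2r}$ and condition on $(Z,X_{\Lambda^c})$. To each possible value $x$ of $X$ which violates (9), assign a configuration $y$ as in Proposition 3. Since $\frac b4r^d\langle n\rangle_{2r}=(B+1)n(x_\Lambda)$, we obtain

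$$\mathrm e^{-H_\Lambda(x)}\le\mathrm e^{-H_\Lambda(y)}\exp\Big\{\sum_{i\in\Lambda_r}h(n_i(x))-n(x_\Lambda)-Lr^d\Big\}.$$

Multiply by $\prod_{i\in\Lambda}w_i(x_i)$, and sum over the $x$ assigned to a fixed $y$. They all contain $y$. Use (10) for $i\in\Lambda_r$, where $w_i(y_i)=1$, and (11) for $i\in\Lambda\setminus\Lambda_r$. These index sets have at most $3^dr^d$ and $5^dr^d$ elements, respectively. So the sum is at most

$$\exp(-r^d)\,\mathrm e^{-H_\Lambda(y)}\prod_{i\in\Lambda}w_i(y_i).$$

Now sum over $y$, divide by the normalizing constant of (4), and average over $X_{\Lambda^c}$. ∎

### 3.3. *Empty cells given the padded process.*

**Theorem 1.** *Assume (H1) or (H2), and let $z>0$. There are $\kappa\ge2$ and $c>0$, depending only on $d,\psi,a,B,z$, such that for every tempered Gibbs process $X$ with activity $\alpha\le z$ and every $i$,*

$$\mathrm P(X_i=\emptyset\mid Z)\ge c\quad\text{almost surely}.$$

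*Proof.* The assumptions are preserved by lattice translations, so we take $i=0$.

*Step 1: behaviour at infinity.* The inequality (9) concerns $X$ alone. By Proposition 5 and the Borel–Cantelli lemma, almost surely, for each $K$ it holds for all large $r$. Fix such a realization, and let $\rho=\sup_r\langle n\rangle_r<\infty$. We claim that $\Delta_r\to0$, and that $A_r$ is bounded in $r$ for each $K$.

Under (H1), put $s_r=\langle n^2\rangle_r$, so that $s_r\le\rho^2r^d$. By (7) and (9), there is a finite $c'$, depending on the realization, such that

$$s_r\le c'+8^{-d}s_{4r}\quad\text{for all large }r.$$

Since $8^{-dk}s_{4^kr}\to0$ as $k\to\infty$, iteration shows that $s_r$ is bounded. Then (7) gives $\Delta_r\to0$.

Under (H2), (8) with $T=0$ shows that $\Delta_r$ is bounded. By (9),

$$\limsup_{r\to\infty}\langle(n-T_K)_+\rangle_r\le K^{-1}\Big(\tfrac b4\rho+\sup_r\Delta_r+L\Big).$$

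Insert this in (8) with $T=T_K$, and let $K\to\infty$. Again $\Delta_r\to0$.

In both cases $A_r\le a\langle n^2\rangle_r+(b+K)\rho$ is bounded, which proves the claim. As $b\langle n\rangle_{2r}\le A_{2r}$, (9) now yields, for every $K$,

$$\limsup_{r\to\infty}A_r\le4L/3\quad\text{almost surely}.\tag{12}$$

*Step 2: descent to a fixed scale.* Fix an integer $K\ge2(L+c_0+1)$, and let $\kappa=2\mathrm e^{b+K}$. Choose a radius $r_0\ge2$ such that, for all $r\ge r_0$,

$$\varepsilon_r(K/a+K^2)\le1\ \text{ under (H1)},\qquad \varepsilon_r(T_K^2+K^2)\le1\ \text{ under (H2)}.$$

By Proposition 5, with conditional probability at least $1/2$ given $Z$, (9) holds for all $r\ge r_0$. On this event, suppose that $r\ge r_0$ and that $A_R\le K$ for all $R\ge2r$. Then

$$\rho_r\le K,\qquad a\langle n^2\rangle_{4r}\le K,\qquad \langle(n-T_K)_+\rangle_{4r}\le1.$$

Proposition 4 gives $\Delta_r\le c_0+1$, and so $A_r\le K/4+c_0+1+L\le K$. By (12), $A_R\le K$ for all large $R$, so downward induction gives $A_r\le K$ for all $r\ge r_0$. Thus the event

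$$E=\{\langle n\rangle_r\le K\text{ for all }r\ge r_0\}$$

satisfies $\mathrm P(E\mid Z)\ge1/2$.

*Step 3: emptying one cell.* On $E$,

$$-H_{\{0\}}(X)\le n_0\sum_j\psi(|j|)n_j\le K^2r_0^d\Big(\psi(0)r_0^d+\sum_{R\ge r_0}(2R)^d\psi(R)\Big)=:c_1.$$

Apply (4) with $\Lambda=\{0\}$, where the empty configuration has weight one, and (5) with $y=\emptyset$ and $s=1$. This gives

$$\mathrm P(E\mid Z,X_{\{0\}^c})\le2\mathrm e^{2z+c_1}\,\mathrm P(X_0=\emptyset\mid Z,X_{\{0\}^c}).$$

Averaging over $X_{\{0\}^c}$ proves the theorem with $c=\frac14\mathrm e^{-2z-c_1}$. ∎

## 4. Superposition at arbitrary activity.

**Theorem 2.** *Let $\varphi$ be lower regular, and either superstable, or stable with $d\le3$. For each $z>0$ there is a finite constant $C$, depending only on $d,\psi,a,B,z$, with the following property. For every tempered Gibbs process $X$ with activity $\alpha\le z$, there is a point process $Y$ such that $X\cup Y$ is a Poisson process with intensity function $C\alpha$.*

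*Proof.* Take $\kappa$ and $c$ from Theorem 1. Fix $i$, and let $\mathcal G$ be generated by any collection of the $Z_j$ with $j\ne i$. For a measurable set $A$ of configurations in $C_i$, we compute one probability in two ways:

$$\mathrm P(Z_i\in A,\ X_i=\emptyset\mid\mathcal G)=\nu_i(A)\,\mathrm P(X_i=\emptyset\mid\mathcal G)=\mathrm E\big[1[Z_i\in A]\,\mathrm P(X_i=\emptyset\mid Z)\,\big|\,\mathcal G\big].$$

The first equality holds because an empty cell is padded according to $\nu_i$, independently of the other cells. Both conditional probabilities of $X_i=\emptyset$ lie in $[c,1]$. Therefore

$$c\,\nu_i(A)\le\mathrm P(Z_i\in A\mid\mathcal G)\le c^{-1}\nu_i(A).\tag{13}$$

Enumerate the cells as $i_1,i_2,\dots$. By (13), the conditional distribution of $Z_{i_k}$ given $Z_{i_1},\dots,Z_{i_{k-1}}$ has a jointly measurable density $g_k$ with respect to $\nu_{i_k}$, with values in $[c,1/c]$. In particular,

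$$g_k(\zeta\cup\{u\})\le c^{-2}g_k(\zeta).$$

Apply (MB) to this density, with fresh randomness for each $k$, to obtain $D_{i_k}\supseteq Z_{i_k}$. The earlier $D_{i_l}$ are functions of the earlier cells of $Z$ and of independent randomness. Conditional on all of these, $D_{i_k}$ follows Poisson$(C_{i_k},\kappa c^{-2}\alpha)$.

Hence the $D_{i_k}$ are independent, and their union $D$ is a Poisson process containing $X$. Take $Y=D\setminus X$ and $C=\kappa c^{-2}$. ∎

Combining Theorem 2 with Proposition 1 gives a characterization.

**Corollary 1.** *Let $d\le3$ and let $\varphi$ be lower regular. Then the following are equivalent:*

*(i) $\varphi$ is stable;*

*(ii) $\beta_c(z)<\infty$ for some $z>0$;*

*(iii) $\beta_c(z)<\infty$ for all $z>0$.*

**Remark 2.** If $\alpha$ is constant and $X$ is stationary, then $(X,Y)$ in Theorem 2 can be chosen jointly stationary. Indeed, the laws of the couplings $X\subseteq D$ form a non-empty, convex, weakly compact set which is preserved by translations. The Markov–Kakutani theorem gives a fixed point.

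**Remark 3.** By (13), the Papangelou intensity of $Z$ lies between $c^2\kappa\alpha$ and $c^{-2}\kappa\alpha$. So padding also produces a lower bound of the kind required for the thinning method of Møller and Schoenberg (2010), even when $X$ has a hard core.

## 5. The smallest Poisson intensity.

The constant in Theorem 2 is large. We now show that at low activity the lower bound of Proposition 1 is asymptotically attained.

We say that $\varphi$ has an *integrably decaying tail* if, for some $R_0$ and some non-increasing $\psi$ with $\sum_k\psi(|k|)<\infty$,

$$|\varphi(u,v)|\le\psi(|i-j|)\quad\text{for }u\in C_i,\ v\in C_j,\ |i-j|>R_0.$$

It has *finite range* if this holds with $\psi=0$.

**Theorem 3.** *Let $d\ge1$. If $\varphi$ is superstable with an integrably decaying tail, or stable with finite range, then*

$$\lim_{z\to0}\beta_c(z)/z=\mathrm e^{B_*}.$$

### 5.1. *Padding by clusters.*

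Fix $\varepsilon>0$, a radius $R\ge R_0$ and a bounded Borel set $S$, and put $\beta=z\mathrm e^{B_*+\varepsilon}$. With respect to $\mu_\beta$, the density of $X=X_{S,z}$ is proportional to

$$G(x)=\exp\{-U(x)-(B_*+\varepsilon)n(x)\}\le\mathrm e^{-\varepsilon n(x)}.$$

Call two points *linked* if their cell indices are at distance at most $R$. The *clusters* of a configuration are the connected components of the resulting graph. Let $S_x$ be the set of points of $S$ which are linked to no point of $x$, and define

$$V(y)=\prod_{\gamma\text{ cluster of }y}(1-G(\gamma)),\qquad F(x)=-\ln\int1[y\subset S_x]\,V(y)\,\mu_\beta(\mathrm dy).$$

**Algorithm 2.** Given $X=x$:

(a) Generate $y$ with density $1[y\subset S_x]V(y)\mathrm e^{F(x)}$ with respect to $\mu_\beta$.

(b) Return $Z=x\cup y$.

A cluster of $Z$ thus has weight $G$ if it comes from $X$, and weight $1-G$ otherwise. These weights add up to one. So $Z$ differs from a Poisson process only through $F$ and the interaction between clusters.

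**Proposition 6.** *Let $v=(2R+1)^d$, suppose that $\mathrm e\beta v<1$, and put $\tau=\sum_{n\ge1}(\mathrm e\beta v)^n$. For finite $x,\gamma\subset S$,*

$$0\le F(x\cup\gamma)-F(x)\le\tau\,n(\gamma).$$

*Proof.* The first inequality holds since $S_{x\cup\gamma}\subseteq S_x$. The set $A=S_x\setminus S_{x\cup\gamma}$ has volume at most $v\,n(\gamma)$. Split $y\subset S_x$ into its clusters meeting $A$ and a remainder $y'\subset S_{x\cup\gamma}$. Then $V(y)\le V(y')$. Repeated use of (3) gives

$$\mathrm e^{-F(x)}\le\mathrm e^{-F(x\cup\gamma)}\sum_{k\ge0}\frac{m^k}{k!},$$

where $m$ is the $\mu_\beta$-measure of the connected configurations meeting $A$. Choosing a point in $A$ and a spanning tree, we obtain from Cayley's formula

$$m\le\sum_{n\ge1}\frac{\beta^n}{n!}\,n^{n-1}|A|\,v^{n-1}\le\tau\,n(\gamma).\qquad∎$$

### 5.2. *Proof of Theorem 3.*

By Proposition 1, only the upper bound is needed. We show that $Z$ is locally stable with a bound close to $\beta$.

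Let $\mathcal C$ be a finite family of mutually unlinked clusters. Form a random configuration $x$ by including each $\gamma\in\mathcal C$ independently with probability $G(\gamma)$. Let $I(x)$ be the sum of $\varphi$ over the pairs lying in different clusters of $x$. For $t:\mathbb Z^d\to[0,\infty)$, define

$$\Xi(\mathcal C,t)=\mathrm E\exp\Big\{-I(x)+F(x)+\sum_jt_jn_j(x)^2\Big\}.$$

Let $\mathrm E_{\mathcal C,t}$ denote expectation under the probability law tilted by this exponential.

We have $G(x)=\mathrm e^{-I(x)}\prod_\gamma G(\gamma)$, the product being over the clusters of $x$. So by (3), the density of $Z$ with respect to $\mu_\beta$ is proportional to

$$\zeta\mapsto\Xi(\mathcal C(\zeta),0),$$

where $\mathcal C(\zeta)$ is the family of clusters of $\zeta$.

*The superstable case.* A convex combination of (1) with the inequality $U(x)\ge-B_*n(x)$ gives a number $\sigma>0$, depending on $\varepsilon$ and $\varphi$ only, such that $G(x)\le\mathrm e^{-\sigma q(x)}$. Put

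$$\psi_R(k)=\psi(|k|)1[|k|>R],\qquad\eta=\sum_k\psi_R(k),\qquad M=\frac1{\sigma(1-\mathrm e^{-\sigma})},\qquad\delta=(M+2)\eta+\tau.$$

By taking first $R$ large and then $z$ small, we can make $\delta$ as small as we please, uniformly in $S$. Assume that $\delta\le\sigma/2$.

For a cluster $\gamma$, put $t^\gamma_j=\sum_{i:\,n_i(\gamma)>0}\psi_R(i-j)$. If $x$ is not linked to $\gamma$, the bound $n_i(\gamma)n_j(x)\le n_i(\gamma)^2+n_j(x)^2$ gives

$$|I(x\cup\gamma)-I(x)|\le\eta\,q(\gamma)+\sum_jt_j^\gamma n_j(x)^2,\qquad\text{where }\sum_jt^\gamma_j\le\eta\,q(\gamma).\tag{14}$$

Call $(\mathcal C,t)$ *admissible* if $t_j+\sum_{\gamma\in\mathcal C}t_j^\gamma\le\eta$ for all $j$. Different clusters occupy different cells, so $(\mathcal C,0)$ is always admissible. We prove by induction on the number of clusters that

$$\mathrm E_{\mathcal C,t}\,n_j^2\le M\quad\text{for all }j\text{ and all admissible }(\mathcal C,t).\tag{15}$$

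This is trivial for the empty family. Let $(\mathcal C,t)$ be admissible, let $\gamma\in\mathcal C$, and write $\mathcal C'=\mathcal C\setminus\{\gamma\}$ and $q=q(\gamma)\ge1$. Then

$$\Xi(\mathcal C,t)=\Xi(\mathcal C',t)\,\big[1-G(\gamma)+G(\gamma)\xi\big],\tag{16}$$

where

$$\xi=\mathrm E_{\mathcal C',t}\exp\Big\{I(x)-I(x\cup\gamma)+F(x\cup\gamma)-F(x)+\sum_jt_jn_j(\gamma)^2\Big\}.$$

The pair $(\mathcal C',t+st^\gamma)$ is admissible for $0\le s\le1$. By the induction hypothesis,

$$\ln\mathrm E_{\mathcal C',t}\exp\Big\{\sum_jt_j^\gamma n_j^2\Big\}=\int_0^1\sum_jt^\gamma_j\,\mathrm E_{\mathcal C',t+st^\gamma}n_j^2\,\mathrm ds\le M\eta q.$$

Together with (14), Proposition 6 and $t_j\le\eta$, this gives $\xi\le\mathrm e^{\delta q}$. Jensen's inequality, (14) and the induction hypothesis give $\xi\ge\mathrm e^{-\delta q}$.

The tilted probability that $\gamma$ is included is at most $G(\gamma)\xi/(1-G(\gamma))$. Therefore, for each cell $C_j$ met by $\gamma$,

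$$\mathrm E_{\mathcal C,t}\,n_j^2\le\frac{q\,\mathrm e^{-\sigma q/2}}{1-\mathrm e^{-\sigma}}\le M.$$

Since $\gamma$ was arbitrary, and cells met by no cluster are empty, (15) follows.

The bounds on $\xi$ are now established for all admissible pairs. They imply $G(\gamma)|\xi-1|\le\delta q\,\mathrm e^{-\sigma q/2}\le\delta/\sigma$. So (16) gives

$$1-\frac\delta\sigma\le\frac{\Xi(\mathcal C,0)}{\Xi(\mathcal C\setminus\{\gamma\},0)}\le1+\frac\delta\sigma.\tag{17}$$

*The finite range case.* Here $I=0$. In (16) with $t=0$, Proposition 6 gives $1\le\xi\le\mathrm e^{\tau n(\gamma)}$, while $G(\gamma)\le\mathrm e^{-\varepsilon n(\gamma)}$. Hence (17) holds with $\sigma=\varepsilon$ and $\delta=\tau$, once $\tau\le\varepsilon/2$.

*Conclusion.* The indices within distance $R$ of a given index are covered by $2^d$ sets of diameter at most $R$. Adding a point to $\zeta$ therefore removes at most $2^d$ clusters and creates one. By (17), it multiplies the density of $Z$ by at most

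$$k=(1+\delta/\sigma)(1-\delta/\sigma)^{-2^d}.$$

By (MB), $Z$ is dominated by Poisson$(S,k\beta)$, and hence so is $X$. As $k$ does not depend on $S$, we have $\beta_c(z)/z\le k\,\mathrm e^{B_*+\varepsilon}$. Let $z\to0$, then $R\to\infty$, and finally $\varepsilon\to0$. ∎

## 6. Model checking.

### 6.1. *The two-stage superposition.*

Let $S$ be bounded and $X=X_{S,z}$. Under (H1) or (H2), let $Y(x)$ consist of the points added to an input $x$ by Algorithm 1 and by the completion in the proof of Theorem 2. The identifiability argument of Møller and Berthelsen (2012, Theorem 2) carries over.

**Corollary 2.** *Assume (H1) or (H2), and let $X^*$ be any finite point process on the bounded set $S$. Then $X^*\cup Y(X^*)$ follows Poisson$(S,Cz)$ if and only if $X^*$ is distributed as $X_{S,z}$.*

*Proof.* Sufficiency is Theorem 2. Conversely, only finitely many cells are involved, so $p(x)=\mathrm P(Y(x)=\emptyset)>0$ for every $x$. On $n$-point configurations, the output law is $p$ times the input law, plus a measure determined by the input law on configurations with fewer than $n$ points. By induction on $n$, the output law determines the input law. ∎

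### 6.2. *Examples.*

**Example 1.** Let $d\le3$, and let $\varphi(u,v)=a_1\|u-v\|^{-12}-a_2\|u-v\|^{-6}$ with $a_1,a_2>0$ and $\|\cdot\|$ the Euclidean norm. This Lennard-Jones potential is superstable and lower regular (Ruelle, 1970), and it has an integrably decaying tail. Theorem 2 applies at all temperatures and activities, and Theorem 3 gives $\beta_c(z)\sim z\mathrm e^{B_*}$ as $z\to0$.

**Example 2.** In the plane, let $\varphi$ equal $\infty$ at distances below $1$, equal $-\omega<0$ at distances in $[1,1.1]$, and vanish otherwise. In a configuration of finite energy, a point has at most six attracting neighbours. Six is attained in the interior of slightly perturbed patches of a triangular lattice with spacing $1.05$.

So the best local stability bound is $z\mathrm e^{6\omega}$, whereas $B_*=3\omega$ and $\beta_c(z)\sim z\mathrm e^{3\omega}$ as $z\to0$. Møller and Berthelsen (2012, Remark 5) observed that their test loses power when the added points greatly outnumber the data. In this example the Poisson intensity can be reduced by a factor approaching $\mathrm e^{3\omega}$ at low activity. No superposition with a constant intensity valid for all windows does asymptotically better.

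**Remark 4.** Algorithm 1 is simple to run, but the density needed in the second stage involves sums over subsets of $Z$. We claim no efficient implementation of that stage or of Algorithm 2. For $d\ge4$, Theorem 2 makes no assertion about potentials which are stable but not superstable.

## Appendix A.

**Proof of Proposition 3.** Let $\theta$ attain the minimum in (6), and write $\theta_u=\theta_i$ for $u\in C_i$. Since $H_\Lambda(x)<\infty$, the series defining it converges absolutely. Multiply its term $\varphi(u,v)$ by

$$1=\cos\theta_u\cos\theta_v+\sin\theta_u\sin\theta_v+\{1-\cos(\theta_u-\theta_v)\},$$

and write $H_\Lambda(x)=H'+H''+H'''$ accordingly.

Let $y'$ be obtained by retaining each $u\in x$ independently with probability $\cos\theta_u$. Then $H'=\mathrm EH_\Lambda(y')$. Each of the finitely many possible values of $y'$ is empty in $\Lambda_r$ and agrees with $x$ outside $\Lambda$.

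Let $y''$ be obtained likewise with the probabilities $\sin\theta_u$. Then $x_{\Lambda_r}\subseteq y''\subseteq x_\Lambda$, and by (1),

$$H''=\mathrm EU(y'')\ge a\,q(x_{\Lambda_r})-B\,n(x_\Lambda).$$

Finally, (2) and $0\le1-\cos s\le s^2/2$ give $H'''\ge-r^d\Delta_r(x)$. Choose for $y$ a value of $y'$ with $H_\Lambda(y)\le H'$. ∎

**Proof of Proposition 4.** Let $\theta$ be any $r$-cutoff. Split the sum in (6) into the *near part*, where $i,j\in\Lambda_{4r}$, and the remaining *far part*.

A non-zero far term has one index in $\Lambda_{2r}$ and the other in $\Lambda_{2R}\setminus\Lambda_R$ for some $R\ge4r$. Their distance is at least $R/2$. So the far part is at most

$$\frac{\pi^2}2(2r)^d\rho_r^2\sum_{R\ge4r}(2R)^d\psi(R/2),$$

and the last sum tends to zero as $r\to\infty$.

For every $i$,

$$\sum_j\psi(|i-j|)(\theta_i-\theta_j)^2\le e_r:=\pi^2\sum_k\psi(|k|)\min\{|k|/r,1\}^2,$$

and $e_r\to0$ by dominated convergence. Since $2n_in_j\le n_i^2+n_j^2$, the near part is at most $e_r(4r)^d\langle n^2\rangle_{4r}$. This proves (7).

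For (8), put $f_i=(n_i-T)_+$, so that $n_in_j\le T^2+Tf_i+Tf_j+f_if_j$. For any cutoff, the first three terms contribute at most $e_r(9r)^d(T^2+2T\rho_r)$ to the near part. It remains to find a cutoff for which

$$W:=\sum_{i,j\in\Lambda_{4r}}\psi(|i-j|)f_if_j(\theta_i-\theta_j)^2\le4c_0\,r^d\langle(n-T)_+\rangle_{4r}^2.\tag{18}$$

Let $m(s)=\sum_{|i|=s}f_i$ for integers $0\le s\le4r$, and $m(s)=0$ for other integers. Regard $m$ as a measure on $\mathbb Z$, with total mass $N=(4r)^d\langle(n-T)_+\rangle_{4r}$. We may assume that $N>0$.

Let $P$ be the set of $p\in\{r,\dots,2r-1\}$ such that $m(I)\le4N\,n(I)/r$ for every finite integer interval $I$ containing $p$. The other points of $\{r,\dots,2r-1\}$ are covered by finitely many intervals with $n(I)<r\,m(I)/(4N)$. As in the Hardy–Littlewood maximal inequality, a minimal subcover covers each integer at most twice, so its total size is at most $r/2$. Hence $r/2\le n(P)\le r$. Define

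$$\theta_i=g(|i|),\qquad g(s)=\frac\pi2\,\frac{n(P\cap[s,\infty))}{n(P)}.$$

This is an $r$-cutoff, and for integers $s<s'$,

$$(g(s)-g(s'))^2\le\frac{\pi^2}{r^2}(s'-s)\sum_{p\in P}1[s\le p<s'].$$

If $|i|=s$ and $|j|=s'$, then $\psi(|i-j|)\le\psi(s'-s)$. Group the pairs $s<s'$ according to the radius $R\le4r$ with $R\le s'-s<2R$. If also $s\le p<s'$, then $s$ and $s'$ both lie in $[p-2R,p+2R]$. For $p\in P$, this interval has $m$-mass at most $20NR/r$. Consequently

$$W\le\frac{2\pi^2}{r^2}\sum_{p\in P}\sum_{R\le4r}2R\,\psi(R)\Big(\frac{20NR}r\Big)^2\le1600\pi^2\,\frac{N^2}{r^3}\sum_{R\le4r}R^3\psi(R).$$

Since $d\le3$, the last sum is at most $(4r)^{3-d}\sum_RR^d\psi(R)$. Thus $W$ is bounded by a constant times $N^2r^{-d}$, which is (18). ∎
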